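# Mesh Adaptive Direct Search with Complexity Polylogarithmic in the Aperture of the Hypertangent Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Audet and Dennis proved that a limit of a refining subsequence of Mesh Adaptive Direct Search (MADS) is Clarke stationary if the objective is Lipschitz near it, the hypertangent cone is nonempty, and the refining directions are dense in that cone. We prove a finite version of this theorem whose cost hardly depends on how thin the cone is.

Call a feasible point $(\delta,\varepsilon,\theta)$-stationary if no cone of directions of aperture $\theta$ preserves feasibility and lowers the objective at rate $\varepsilon$ throughout the surrounding ball of radius $\delta$. We give a randomized MADS instance that only tests feasibility and compares objective values. Suppose that the objective is Lipschitz and bounded below on an otherwise arbitrary feasible set in $\mathbb R^n$, that the starting point is interior, and that the initial ratio of mesh size to poll size is a suitable inverse polynomial in the data. With high probability, the algorithm reaches a $(\delta,\varepsilon,\theta)$-stationary incumbent in $\tilde O(n^6(1+\Delta_f/(\delta\varepsilon)))$ evaluations, where $\Delta_f$ is the initial optimality gap. The aperture, the Lipschitz constant and the initial distance to the boundary appear only in logarithms.

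Examples show that the factor $\Delta_f/(\delta\varepsilon)$ is necessary once $n$ exceeds a multiple of its logarithm, and that the interior start cannot be dropped.

**Key words.** Mesh adaptive direct search, yes/no constraints, extreme barrier, hypertangent, Clarke stationarity, comparison oracle, evaluation complexity.

## 1. Introduction

We consider the minimization of a nonsmooth function $f$ over a set $\Omega\subseteq\mathbb R^n$ known only through a yes/no test. An *evaluation* is one call to the barrier function $f_\Omega$, which equals $f$ on $\Omega$ and $+\infty$ elsewhere.

Audet and Dennis [3] introduced MADS for this setting. Their main result, [3, Theorem 3.13], concerns a limit $\hat x\in\Omega$ of unsuccessful iterates on meshes that become infinitely fine. If $f$ is Lipschitz near $\hat x$, the hypertangent cone $T^H_\Omega(\hat x)$ is nonempty, and the refining directions are dense in it, then $\hat x$ is Clarke stationary. Their instance LTMADS has the density property almost surely when the whole sequence of iterates converges.

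The theorem gives no bound on the work required. Its mechanism is to wait for a poll direction to fall into a cone of feasible descent directions, and a cone of small aperture $\theta$ occupies a fraction of the sphere of order $\theta^{n-1}$. To measure the work, we attach parameters to the notion of a hypertangent.

**Definition 1.1.** *Let $\delta,\varepsilon>0$ and $0<\theta\le\frac12$. A unit vector $v$ is a $(\delta,\varepsilon,\theta)$-descent hypertangent at $x\in\Omega$ if*
$$y+tw\in\Omega\quad\text{and}\quad f(y+tw)\le f(y)-\varepsilon t$$
*whenever $y\in\Omega\cap B_\delta(x)$, $t\ge0$, $\|w-v\|\le\theta$ and $y+tw\in B_\delta(x)$. The point $x$ is $(\delta,\varepsilon,\theta)$-stationary if it has no such vector.*

Decreasing any of the three parameters strengthens this stationarity condition. Under the Lipschitz and hypertangent hypotheses of [3], its limit is exactly Clarke stationarity (Proposition 3.1).

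Our main result is Theorem 3.9. Let $f$ be $L$-Lipschitz on $\Omega$, let $\Delta_f=f(x_0)-\inf_\Omega f$ be finite, and let $B_{r_0}(x_0)\subseteq\Omega$. For a suitably fine initial mesh, the instance of Section 2 reaches a $(\delta,\varepsilon,\theta)$-stationary incumbent with probability at least $1-\gamma$ within
$$O\!\left(n^6\Big(1+\frac{\Delta_f}{\delta\varepsilon}\Big)\ln^9\Xi\right)\ \text{evaluations},\qquad 
\Xi=\frac{n}{\gamma\theta}\Big(1+\frac L\varepsilon\Big)\Big(1+\frac{\delta}{r_0}\Big)\Big(1+\frac{\Delta_f}{\delta\varepsilon}\Big).\tag{1.1}$$
Nothing is assumed about the density of directions or the convergence of the iterates. The bound stays polynomial in $n$ even when $\theta$ is exponentially small in $n$.

Much of the later theory of MADS is asymptotic. It includes deterministic directions [1], discontinuous objectives [20] and the removal of the mesh [4]. The covering step of Bouchet, Audet and Bourdin [6] yields local minimizers in the limit. That conclusion is stronger than stationarity, but it comes from filling a ball with trial points, which takes exponentially many in $n$. For unconstrained nonsmooth problems with noise, the direct search of [18] has an evaluation bound containing the factor $\varepsilon^{1-n}$.

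Polynomial bounds for Goldstein stationarity [12, 21] are known with richer oracles:

- With possibly noisy function values, $\tilde O(n\delta^{-1}\varepsilon^{-3})$ evaluations suffice without constraints [15], or over a convex set onto which one can project [7].
- Grimmer and Jia [13], whose conclusion is the closest to ours, reach approximate KKT points under nonconvex Lipschitz constraints in $\tilde O(\delta^{-1}\varepsilon^{-3})$ calls. They use values and gradients of the objective and of the constraints. Their bound is independent of $n$, but polynomial in $L$ and in the reciprocal of a constraint qualification constant.

Corollary 3.10 obtains a KKT conclusion of the same kind from yes/no answers and comparisons. At the price of the factor $n^6$, it replaces $\varepsilon^{-3}$ by $\varepsilon^{-1}$ and moves both constants into logarithms. Weak oracles have also been studied for convex sets given by membership [17], for convex preferences given by comparisons [19], and for unconstrained problems whose comparisons have a known noise law [8]. We know of no earlier bound for nonconvex yes/no constraints that is polylogarithmic in the aperture.

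The method inflates a Gaussian distribution while keeping at least half of its mass in a feasible sublevel set. We prove that the inflation cannot stall while the Gaussian is narrow in a direction along which that set is invariant. This argument uses a single direction and does not involve $\theta$. The aperture is needed only to control rounding to the mesh and to keep the incumbents away from the boundary.

The update has the form of the exponential natural evolution strategy [11], with a relative entropy penalty familiar from variational inference [14]. Lee and Valiant [16] earlier used derivatives of a Gaussian average with respect to both its center and its width to obtain logarithmic bounds for star-convex functions.

Section 2 presents the algorithm and Section 3 its analysis. Section 4 gives examples that delimit the result.

**Notation.** $B_\delta(x)$ is the open Euclidean ball. For matrices, $\|\cdot\|$ is the spectral norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. The letter $u$ denotes a standard Gaussian vector in $\mathbb R^n$. The symbol $\tilde O$ hides logarithmic factors. Arithmetic and comparisons are exact, and only evaluations are counted.

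## 2. A MADS instance with an inflation search

A MADS iteration starts with a SEARCH step, which may evaluate any finite set of mesh points. If this fails to improve the incumbent $x_k$, a POLL step evaluates a frame around $x_k$. The new element here is the SEARCH.

Write $x=x_k$, and let $\delta=\Delta_k^p$ and $h=\Delta^m_k$ be the poll and mesh size parameters. Let $[y]$ be the coordinatewise rounding of $y$ to the mesh $x+h\mathbb Z^n$, so that $\|[y]-y\|\le\sqrt n\,h/2$. All parameters of the SEARCH are functions of $n$, $\delta$ and $h$:
$$\begin{gathered}
\zeta=(h/\delta)^{1/8},\qquad \Lambda=4\ln(1/\zeta),\qquad r=\zeta^4\delta,\qquad 
\sigma=\frac{\delta}{200\sqrt n\,\Lambda},\qquad \kappa=\frac1{100\,n\Lambda},\\
\eta=10^{-10}n^{-7/2}\Lambda^{-3},\qquad T=\lceil10^{15}n^5\Lambda^6\rceil,\qquad N=\lceil5\Lambda\rceil(T+500).
\end{gathered}\tag{2.1}$$

A *state* is a pair $(z,A)$ with $z\in\mathbb R^n$ and $A\in\mathbb R^{n\times n}$, $\det A>0$. To *sample* from it, draw a fresh Gaussian vector $u$ and an independent vector $u'$ uniform in the unit ball, and set
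$$\bar y=x+\sigma(z+Au),\qquad \tilde y=\bar y+\zeta\,(r+\|\bar y-x\|)\,u',\qquad y=[\tilde y].\tag{2.2}$$
The value of the sample is $\bar f(y)=f_\Omega(y)$ if $\|y-x\|<\delta/2$. Otherwise $\bar f(y)=+\infty$ and nothing is evaluated.

> **ONE INFLATION RUN**
>
> - **Level.** Set $z_0=0$ and $A_0=e^{-\Lambda}I$. Draw 500 samples from this state and let $c$ be their largest value. Stop if $c=+\infty$.
> - **Inflation.** For $t=0,\dots,T-1$, draw a sample $y_t$ from $(z_t,A_t)$, with Gaussian vector $u_t$. Set $\xi_t=1$ if $\bar f(y_t)\le c$, and $\xi_t=0$ otherwise. Update
> $$\begin{aligned}a_t&=\eta\sqrt n\,(\xi_tu_t-\kappa A_t^Tz_t), & z_{t+1}&=z_t+A_ta_t,\\ X_t&=\eta\big(\xi_t(u_tu_t^T-I)+\kappa(I-A_t^TA_t)\big), & A_{t+1}&=A_te^{X_t}.\end{aligned}\tag{2.3}$$

Fix a sequence $b_1,b_2,\dots$ that is dense in the unit sphere. Let $j_k$ be the number of unsuccessful iterations before iteration $k$.

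> **MADS WITH INFLATION**
>
> - **Initialization.** Choose $x_0\in\Omega$ and $\Delta_0^p\ge2\sqrt n\,\Delta_0^m>0$.
> - **Search.** Perform $\lceil5\Lambda\rceil$ independent inflation runs. If some sample has a value below $f(x_k)$, let $x_{k+1}$ be a best sample and skip the POLL.
> - **Poll.** Evaluate $[x_k+\frac12\Delta_k^p\,b]$ for $b\in\{\pm e_1,\dots,\pm e_n,b_1,\dots,b_{j_k}\}$. Let $x_{k+1}$ be an improved point if there is one, and $x_k$ otherwise.
> - **Parameter update.** After a success, keep both size parameters. Otherwise set $\Delta^m_{k+1}=\Delta^m_k/4$ and $\Delta^p_{k+1}=\Delta^p_k/2$.

This is a MADS instance in the sense of [3], with $D=[I\ {-I}]$, $\tau=4$, $w^-=-1$ and $w^+=0$. All trial points lie on the mesh. Each frame lies within distance $\Delta_k^p$ of $x_k$ and contains the positive and negative coordinate directions. A SEARCH costs at most $N$ evaluations. Objective values are used only in comparisons, and neither $\varepsilon$ nor $\theta$ is an input.

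## 3. Convergence analysis

We first study descent hypertangents. We then analyze the recursion (2.3) without a mesh, transfer the result to the SEARCH step, and derive the convergence theorems.

### 3.1. Preliminaries

Following [3], $v\in T^H_\Omega(x)$ means that $y+tw\in\Omega$ for all $y\in\Omega$ near $x$, all $w$ near $v$ and all small $t>0$. The derivative $f^\circ(x;v)$ is the upper limit of $(f(y+tv)-f(y))/t$ as $y\to x$ and $t\downarrow0$, with $y$ and $y+tv$ in $\Omega$. The point $x$ is *Clarke stationary* if $f^\circ(x;\cdot)\ge0$ on the Clarke tangent cone $T^{Cl}_\Omega(x)$.

We use two facts from [3, Section 3.2 and Proposition 3.9], valid when $f$ is Lipschitz near $x$ and $T^H_\Omega(x)\ne\emptyset$. First, $T^{Cl}_\Omega(x)$ is the closure of $T^H_\Omega(x)$. Second, for $v\in T^{Cl}_\Omega(x)$, one has $f^\circ(x;w)\to f^\circ(x;v)$ as $w\to v$ within $T^H_\Omega(x)$.

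**Proposition 3.1.** *Let $f$ be Lipschitz near $\hat x\in\Omega$, and let $T^H_\Omega(\hat x)\neq\emptyset$. Then $\hat x$ is Clarke stationary if and only if it is $(\delta,\varepsilon,\theta)$-stationary for all values of the parameters. This holds whenever $\hat x$ is a limit of $(\delta_j,\varepsilon_j,\theta_j)$-stationary points with $(\delta_j,\varepsilon_j,\theta_j)\to0$.*

*Proof.* A descent hypertangent $v$ belongs to $T^H_\Omega(\hat x)$ and has $f^\circ(\hat x;v)\le-\varepsilon$, so it rules out Clarke stationarity.

Conversely, suppose that $\hat x$ is not Clarke stationary. The facts above give a unit vector $v\in T^H_\Omega(\hat x)$ and $\varepsilon>0$ with $f^\circ(\hat x;v)=-3\varepsilon$. Let $L$ be a local Lipschitz constant. In Definition 1.1 one always has $t<4\delta$. For small $\delta$ and $\theta$, both $y+tv$ and $y+tw$ are therefore feasible, and
$$f(y+tw)-f(y)\le-2\varepsilon t+L\theta t\le-\varepsilon t.$$

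Finally, a $(\delta,\varepsilon,\theta)$-descent hypertangent at $\hat x$ is a $(\delta/2,\varepsilon,\theta)$-descent hypertangent at every point of $\Omega\cap B_{\delta/2}(\hat x)$. This proves the last assertion. ∎

When $\Omega$ has a description by inequalities, even one hidden from the algorithm, Definition 1.1 yields a KKT condition. Let $\partial_\delta\varphi(x)$ be the convex hull of the Clarke subgradients of $\varphi$ at points of $B_\delta(x)$.

**Proposition 3.2.** *Let $\Omega=\{y:C_i(y)\le0,\ i=1,\dots,m\}$, where $f$ and the $C_i$ are $L$-Lipschitz on $\mathbb R^n$. For $x\in\Omega$, let $G(x)$ be the union of the sets $\partial_\delta C_i(x)$ over those $i$ for which $C_i$ vanishes somewhere in $B_\delta(x)$. Suppose that for some $\omega\in(0,L]$,*
$$\text{there is a unit vector }v_0\text{ with }s^Tv_0\le-\omega\text{ for all }s\in G(x).\tag{3.1}$$
*If $x$ is $(\delta,\varepsilon,\theta)$-stationary with $\theta\le\varepsilon\omega/(3L^2)$, then*
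$$\operatorname{dist}\big(0,\ \partial_\delta f(x)+\operatorname{cone}G(x)\big)\le3\varepsilon,\tag{3.2}$$
*where $\operatorname{cone}G(x)$ is the convex cone generated by $G(x)\cup\{0\}$.*

*Proof.* Suppose that (3.2) fails. Separation gives a unit vector $v_1$ with $s^Tv_1\le-3\varepsilon$ on $\partial_\delta f(x)$ and $s^Tv_1\le0$ on $G(x)$. In particular $L\ge3\varepsilon$.

The vector $v_1+\frac{\varepsilon}{2L}v_0$ has norm in $[\frac12,\frac32]$. Let $v$ be its normalization. For $\|w-v\|\le\theta$,
$$s^Tw\le-\tfrac53\varepsilon+L\theta\le-\varepsilon\ \ \text{on }\partial_\delta f(x),\qquad s^Tw\le-\tfrac{\varepsilon\omega}{3L}+L\theta\le0\ \ \text{on }G(x).$$
The constraints that do not contribute to $G(x)$ are negative throughout $B_\delta(x)$. By Lebourg's mean value theorem [9, Theorem 2.3.7], $v$ is a descent hypertangent at $x$, a contradiction. ∎

The next lemma extends the local sublevel sets to sets that are invariant in the whole space.

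**Lemma 3.3.** *Let $v$ be a $(\delta,\varepsilon,\theta)$-descent hypertangent at $x$. For $c\in\mathbb R\cup\{+\infty\}$, put*
$$E_c=\{y+tw:\ y\in\Omega\cap B_\delta(x),\ t\ge0,\ \|w-v\|\le\theta,\ f(y)-\varepsilon t\le c\}.$$

*(a) $E_c\cap B_\delta(x)=\{y\in\Omega\cap B_\delta(x):f(y)\le c\}$.*

*(b) If $t\ge0$ and $\|w-v\|\le\theta$, then $E_c+tw\subseteq E_{c-\varepsilon t}\subseteq E_c$. The same inclusions hold for the interiors.*

*Proof.* In (a), one inclusion is Definition 1.1 and the other follows by taking $t=0$. For (b), note that $t'w'+tw=(t'+t)w''$, where $w''$ is a convex combination of $w'$ and $w$. Translations map open sets to open sets, which gives the statement on interiors. ∎

For $E\subseteq\mathbb R^n$ and $\rho>0$, let $\Sigma_\rho(E)$ be the open set of points $y$ for which $B_\rho(y)$ meets both $E$ and its complement.

**Lemma 3.4.** *Let $v$ be a unit vector, and suppose that $E+tw\subseteq E$ whenever $t\ge0$ and $\|w-v\|\le\theta$. A point drawn uniformly from a ball of radius $R$ lies in $\Sigma_\rho(E)$ with probability at most $n\rho/(\theta R)$.*

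*Proof.* Let $y$ and $y+tv$ belong to $\Sigma_\rho(E)$, with $t>0$. Choose $e\in E\cap B_\rho(y)$ and $e'\in B_\rho(y+tv)\setminus E$. Then $e'=e+tw$ with $\|w-v\|<2\rho/t$, which forces $t<2\rho/\theta$.

Each line parallel to $v$ thus meets $\Sigma_\rho(E)$ in a set of length at most $2\rho/\theta$. Let $\mathcal V_n$ be the volume of the unit ball of $\mathbb R^n$. An inscribed double cone shows that $\mathcal V_n\ge2\mathcal V_{n-1}/n$. By Fubini's theorem, the probability is at most $2\rho\,\mathcal V_{n-1}/(\theta R\,\mathcal V_n)\le n\rho/(\theta R)$. ∎

### 3.2. Inflation of a Gaussian

For a vector $a$ and a symmetric matrix $X$, put
$$\mathcal R(a,X)=e^{2\|X\|}\big(\|a\|^2+\|X\|_F^2\big).$$

**Lemma 3.5.** *Let $\psi:\mathbb R^n\to[0,1]$ be Borel, and put $g=\mathbb E[\psi(u)u]$ and $H=\mathbb E[\psi(u)(uu^T-I)]$.*

*(a) For every $a$ and every symmetric $X$,*
$$\big|\mathbb E\psi(a+e^Xu)-\mathbb E\psi(u)-g^Ta-\langle H,X\rangle\big|\le3\mathcal R(a,X).$$

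*(b) If $\psi$ is nondecreasing along a unit vector $w$, then for every $b\ge0$,*
$$w^THw\ge-b\,g^Tw-\tfrac14e^{-b^2/2}.$$

*Proof.* (a) For $s\in[0,1]$, let $e^{\lambda(s,y)}$ be the density of $sa+e^{sX}u$. Put $q=e^{-sX}(y-sa)$ and $\bar a=e^{-sX}a$. Up to a constant, $\lambda=-s\operatorname{tr}X-\frac12\|q\|^2$. Its derivatives in $s$ are
$$\lambda'=q^TXq-\operatorname{tr}X+\bar a^Tq,\qquad \lambda''=-2\|Xq\|^2-4\bar a^TXq-\|\bar a\|^2.$$
Under this density, $q$ is standard Gaussian. Hence
$$\mathbb E\lambda'^2=2\|X\|_F^2+\|\bar a\|^2,\qquad \mathbb E|\lambda''|\le4\|X\|_F^2+3\|\bar a\|^2.$$
The function $P(s)=\int\psi\,e^{\lambda}\,dy$ satisfies $P'(0)=g^Ta+\langle H,X\rangle$ and $|P''(s)|\le\mathbb E\lambda'^2+\mathbb E|\lambda''|\le6\mathcal R(a,X)$. Taylor's formula gives (a).

(b) The function $\varphi(s)=\mathbb E\psi(sw+(I-ww^T)u)$ is nondecreasing with values in $[0,1]$. So $d\varphi$ is a nonnegative measure of mass at most one. Let $\phi$ be the standard normal density. Integration by parts gives
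$$g^Tw=\int\phi(s)\,d\varphi(s),\qquad w^THw=\int s\,\phi(s)\,d\varphi(s).$$
Thus $w^THw+b\,g^Tw=\int(s+b)\phi(s)\,d\varphi(s)$. The integrand is negative only at $s=-b-t$ with $t>0$, where its absolute value is
$$t\,\phi(b+t)\le e^{-b^2/2}\,t\,\phi(t)\le\tfrac14e^{-b^2/2}.\qquad∎$$

Part (b) says that almost all the mass lost by widening a Gaussian along $w$ can be recovered by moving its center along $w$.

In the rest of this subsection and in Section 3.3, we assume
$$5nN\zeta\le1.\tag{3.3}$$
By (2.1), this implies $\zeta\le10^{-3}$, $\Lambda\ge4$, $e^{-\Lambda/2}=\zeta^2\le\kappa$ and $\sqrt n\,h\le r/2$. We call a state *bounded* if
$$\|z\|^2+\|A\|_F^2\le4/\kappa.$$

**Proposition 3.6.** *Let $\chi:\mathbb R^n\to[0,1]$ be Borel and nondecreasing along a unit vector $v$. Let $(z_t,A_t)$ follow (2.3) from $(0,e^{-\Lambda}I)$, where $\xi_t\in\{0,1\}$ has mean $\chi(z_t+A_tu_t)$ given $u_t$ and the past. Define the mass and the width along $v$ by*
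$$p_t=\mathbb E_u\,\chi(z_t+A_tu),\qquad \ell_t=1/\|A_t^{-1}v\|,$$
*and assume $p_0\ge0.98$. Then there is a stopping time $t^*\le T$ such that, with probability at least $3/4$, the states at all times $t\le t^*$ are bounded and*
$$t^*<T,\qquad p_{t^*}\ge\tfrac12,\qquad \ell_{t^*}\ge\ell^*:=\frac1{160\sqrt n\,\Lambda}.\tag{3.4}$$

*Proof.* The relative entropy of the law of $z+Au$ with respect to that of $u$ is
$$\mathcal D(z,A)=\tfrac12\big(\|z\|^2+\|A\|_F^2-n\big)-\ln\det A\ \ge\ 0.$$
Applying $\ln s\le s^2/4$ to the singular values of $A$ gives
$$\|z\|^2+\|A\|_F^2\le4\mathcal D(z,A)+2n.\tag{3.5}$$
Put $V_t=1-p_t+\kappa\mathcal D(z_t,A_t)\ge0$. Since $\mathcal D(z_0,A_0)\le n\Lambda$, we have $V_0\le0.03$. If $V_t\le\frac12$, then $p_t\ge\frac12$, and the state is bounded by (3.5).

Let $t^*$ be the first $t$ for which $V_t>\frac12$, or $\ell_t\ge\ell^*$, or $t=T$. It suffices to prove
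$$P[V_{t^*}>\tfrac12]\le0.1\qquad\text{and}\qquad P[t^*=T]\le0.15.$$
Below, $\mathbb E_t$ is the expectation given the past before sample $t$. The one-step estimates are made on the event $t<t^*$, and we drop the index $t$ where no confusion can arise.

*Step 1: the remainder.* The state is bounded, so $\kappa\|A^Tz\|\le2$ and $\kappa\|I-A^TA\|_F\le5$. With $Y=\|u\|^2+6n$, formula (2.3) gives $\|a\|\le\eta Y$ and $\|X\|_F\le\eta Y$. We have $\mathbb EY^2=49n^2+2n\le51n^2$. Rescaling $u$ in the Gaussian integral yields
$$\mathbb E_t\mathcal R(a,X)\le2\eta^2\,\mathbb E[Y^2e^{2\eta Y}]\le2\eta^2e^{12\eta n}(1-4\eta)^{-n/2-2}\,\mathbb EY^2\le110\,\eta^2n^2\le\frac{0.002}{T}.\tag{3.6}$$

*Step 2: the potential.* Let $g$ and $H$ be as in Lemma 3.5 for $\psi(u)=\chi(z+Au)$, and put
$$\hat g=g-\kappa A^Tz,\qquad \hat H=H+\kappa(I-A^TA).$$
Then $\mathbb E_ta=\eta\sqrt n\,\hat g$ and $\mathbb E_tX=\eta\hat H$. From
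$$e^{\pm2X}\preceq I\pm2X+2e^{2\|X\|}X^2\tag{3.7}$$
we obtain
$$\mathcal D(z+Aa,Ae^X)\le\mathcal D(z,A)+z^TAa+\langle A^TA-I,X\rangle+\|A\|^2\mathcal R(a,X).$$
Together with Lemma 3.5(a) and $\kappa\|A\|^2\le4$, this gives
$$V_{t+1}\le V_t-\hat g^Ta-\langle\hat H,X\rangle+7\mathcal R(a,X).$$
Therefore $\mathbb E_tV_{t+1}\le V_t-\eta\sqrt n\,\|\hat g_t\|^2+0.014/T$. Summing over $t<t^*$,
$$\mathbb EV_{t^*}+\eta\sqrt n\ \mathbb E\sum_{t<t^*}\|\hat g_t\|^2\le0.05.\tag{3.8}$$
Markov's inequality gives $P[V_{t^*}>\frac12]\le0.1$.

*Step 3: the width.* The unit vector $w=\ell A^{-1}v$ satisfies $Aw=\ell v$, so $\psi$ is nondecreasing along $w$. Since $\|z\|\le2/\sqrt\kappa$,
$$g^Tw=\hat g^Tw+\kappa\ell\,z^Tv\le\|\hat g\|+2\ell\sqrt\kappa.$$
Apply Lemma 3.5(b) with $b=\sqrt\Lambda$, and use $\ell<\ell^*=\frac1{16}\sqrt{\kappa/\Lambda}$:
$$w^T\hat Hw\ \ge\ -\sqrt\Lambda\,\|\hat g\|-\frac\kappa8-\frac\kappa4+\kappa(1-\ell^2)\ \ge\ \frac\kappa2-\sqrt\Lambda\,\|\hat g\|.$$
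On the other hand, (3.7) and $\ln s\le s-1$ give
$$\ln\ell_{t+1}-\ln\ell_t=-\tfrac12\ln\big(w^Te^{-2X}w\big)\ge w^TXw-\mathcal R(a,X).$$
Taking expectations, summing over $t<t^*$ and using (3.6),
$$\frac{\eta\kappa}2\,\mathbb Et^*\le\mathbb E\ln\ell_{t^*}-\ln\ell_0+0.002+\eta\sqrt\Lambda\ \mathbb E\sum_{t<t^*}\|\hat g_t\|.\tag{3.9}$$

*Step 4: the stopping time.* We have $\ln\ell_0=-\Lambda$ and $\ell_t\le\|A_t\|_F$. By Jensen's inequality, (3.5) and (3.8),
$$\mathbb E\ln\ell_{t^*}\le\tfrac12\ln(0.2/\kappa+2n)\le\tfrac12\ln(1/\kappa)\le\Lambda/4.$$
The first three terms on the right of (3.9) thus sum to at most $2\Lambda$. Divide (3.9) by $\eta\kappa T/2$, and bound the last term by the Cauchy–Schwarz inequality and (3.8). Since $\eta T\ge10^5n^{3/2}\Lambda^3$,
$$P[t^*=T]\le\frac{\mathbb Et^*}{T}\le\frac{4\Lambda}{\kappa\eta T}+\frac{2\sqrt\Lambda}{\kappa}\sqrt{\frac{0.05}{\eta T\sqrt n}}\le0.001+0.142<0.15.\qquad∎$$

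### 3.3. One SEARCH step

Fix an incumbent $x$, and let $f$ be $L$-Lipschitz on $\Omega$. The decrease we seek is
$$\beta=\frac{\varepsilon\delta}{10^5\,n\Lambda^2}.$$
In addition to (3.3), assume
$$\zeta\le\theta\qquad\text{and}\qquad L\zeta\delta\le\beta.\tag{3.10}$$
Call a sample $y$ *productive* if $\bar f(y)\le f(x)-\beta$.

**Proposition 3.7.** *Suppose that $B_r(x)\subseteq\Omega$ and that $x$ is not $(\delta,\varepsilon,\theta)$-stationary. Then the SEARCH generates a productive sample with probability at least $1-\zeta^4$.*

*Proof.* Since $(4/5)^{5\Lambda}\le e^{-\Lambda}=\zeta^4$, it suffices to show that one run succeeds with probability at least $1/5$. Let $v$ be a descent hypertangent at $x$, with the sets $E_c$ of Lemma 3.3.

*Step 1: location of the samples.* The ratio $\|Au\|^2/\|A\|_F^2$ is a convex combination of squares of standard normal variables. By convexity, $\mathbb E\exp(\|Au\|^2/(4\|A\|_F^2))\le\sqrt2$. Hence the inequality
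$$\|Au\|\le2\sqrt\Lambda\,\|A\|_F\tag{3.11}$$
fails with probability at most $\sqrt2\,\zeta^4$. Suppose that it holds.

- If the state is bounded, then $\|\bar y-x\|\le5\sigma\sqrt{\Lambda/\kappa}=\delta/4$, and so $\|y-x\|<\delta/2$.
- At the initial state, $\|\bar y-x\|\le r/4$, and so $\|y-x\|<r$.

*Step 2: the level.* For a sample $y$ from the initial state, let $c^*$ be the smallest number with $P[\bar f(y)\le c^*]\ge0.99$. It is finite by Step 1, and $P[\bar f(y)<c^*]\le0.99$. Except with probability $0.99^{500}+500\sqrt2\,\zeta^4\le0.01$, the level of the run satisfies
$$c^*\le c\le f(x)+Lr.$$
Condition on such a value of $c$, and put $c'=c-\varepsilon\sigma\ell^*/2$. We have $Lr\le\beta/2$ and $\varepsilon\sigma\ell^*/2=\varepsilon\delta/(64000\,n\Lambda^2)\ge3\beta/2$. Therefore
$$c'\le f(x)-\beta.\tag{3.12}$$

*Step 3: rounding.* Put $\rho=\sqrt n\,h$. Call a subsequent sample *exceptional* if (3.11) fails or if $\tilde y\in\Sigma_\rho(E_c)\cup\Sigma_\rho(E_{c'})$. Given $\bar y$, the point $\tilde y$ is uniform in a ball of radius at least $\zeta r$. By Lemma 3.4, (3.3) and (3.10), a sample from any state is exceptional with probability at most
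$$\sqrt2\,\zeta^4+2n^{3/2}\zeta^2\le N^{-2}.$$
A nonexceptional sample from a bounded state has $y\in B_\rho(\tilde y)\cap B_{\delta/2}(x)$. For such a sample, Lemma 3.3(a) gives
$$\bar f(y)\le c\iff\tilde y\in\operatorname{int}E_c,\qquad \bar f(y)\le c'\iff\tilde y\in\operatorname{int}E_{c'}.\tag{3.13}$$

*Step 4: an ideal run.* Using the same random vectors as the actual run, define an ideal run in which $\xi_t$ is the indicator of $\tilde y_t\in\operatorname{int}E_c$. For a level $s$, let $\chi_s(q)$ be the probability that $\tilde y\in\operatorname{int}E_s$ when $\bar y=x+\sigma q$. This is a Borel function of $q$.

For fixed $u'$, replacing $q$ by $q+\alpha v$ with $\alpha\ge0$ moves $\tilde y$ by $\sigma\alpha w$, where $\|w-v\|\le\zeta\le\theta$. By Lemma 3.3(b),
$$\chi_c(q+\alpha v)\ge\chi_{c-\varepsilon\sigma\alpha}(q+\alpha v)\ge\chi_c(q).\tag{3.14}$$
Moreover, $c\ge c^*$ and (3.13) give $p_0\ge0.99-N^{-2}\ge0.98$. Proposition 3.6 therefore applies to the ideal run, with $\chi=\chi_c$.

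Suppose that the event in that proposition occurs, and let $(z,A)$ be the state at time $t^*$. Adding $\frac12\ell^*v$ to $z+Au$ amounts to shifting $u$ by a vector of length $\ell^*/(2\ell_{t^*})\le\frac12$. Such a shift changes the law of $u$ by at most $1/(2\sqrt{2\pi})<0.2$ in total variation. By (3.14),
$$\mathbb E_u\chi_{c'}(z+Au)\ge\mathbb E_u\chi_{c'}(z+Au+\tfrac12\ell^*v)-0.2\ge p_{t^*}-0.2\ge0.3.$$
The sample at time $t^*$ uses fresh random vectors. So, with probability at least $\frac34\cdot0.3=0.225$, the ideal run has bounded states up to a time $t^*<T$ at which $\tilde y_{t^*}\in\operatorname{int}E_{c'}$.

*Step 5: the actual run.* The ideal run contains an exceptional sample with probability at most $TN^{-2}\le0.002$. Suppose that it contains none and that the event at the end of Step 4 occurs. By (3.13) and induction on $t$, the two runs agree up to time $t^*$, and $\bar f(y_{t^*})\le c'$. This sample is productive by (3.12). One run thus succeeds with probability at least $0.99\cdot0.223>1/5$. ∎

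To apply Proposition 3.7 again, the next incumbent must also be the center of a feasible ball of radius $r$, unless it is already stationary. The perturbation in (2.2) grows with the distance from $x$ for this purpose. Let
$$Z=\{y\in\Omega:\ y\text{ is not }(\delta,\varepsilon,\theta)\text{-stationary and }B_r(y)\not\subseteq\Omega\}.$$

**Lemma 3.8.** *For any incumbent $x\in\Omega$, the SEARCH generates a productive sample belonging to $Z$ with probability at most $4nN\zeta$.*

*Proof.* Consider one sample, and condition on the past and on $\bar y$. Then $\tilde y$ is uniform in a ball $U$ of radius $R=\zeta(r+\|\bar y-x\|)$. We may assume that some point of $U$ rounds to a productive point $y^*\in Z$.

Productivity and (3.10) give $\zeta\delta\le\beta/L\le\|y^*-x\|<\delta/2$. Since $\|y^*-\bar y\|\le R+r$, it follows that
$$\zeta^2\delta/2\le R\le\zeta\delta.$$
Apply Lemma 3.3 at $y^*$. The resulting set $E_\infty$ agrees with $\Omega$ in $B_\delta(y^*)$, and this ball contains $B_r([\tilde y])$ for every $\tilde y\in U$. Hence $[\tilde y]\in Z$ implies $\tilde y\in\Sigma_{2r}(E_\infty)$. By Lemma 3.4, this has probability at most
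$$\frac{2nr}{\theta R}\le\frac{4n\zeta^2}{\theta}\le4n\zeta.$$
The SEARCH draws at most $N$ samples. ∎

### 3.4. A hierarchy of convergence results

We now prove the main result. The quantities in (2.1) take their values at iteration $0$.

**Theorem 3.9.** *Let $\Omega\subseteq\mathbb R^n$ be any set containing $B_{r_0}(x_0)$, where $r_0>0$. Let $f$ be $L$-Lipschitz on $\Omega$, with $\Delta_f=f(x_0)-\inf_\Omega f<\infty$. Let $\delta,\varepsilon>0$, $\theta\in(0,\frac12]$ and $\gamma\in(0,1)$. Run MADS with inflation with $\Delta_0^p=\delta$ and $\Delta_0^m=\zeta^8\delta$, where*
$$\zeta\le\min\Big\{\theta,\ \frac{r_0}{\delta},\ \frac{\beta}{L\delta},\ \frac{\gamma}{5nNK}\Big\},\qquad \beta=\frac{\varepsilon\delta}{10^5n\Lambda^2},\qquad K=\Big\lfloor\frac{\Delta_f}\beta\Big\rfloor+1.\tag{3.15}$$
*Let $k^*$ be the first iteration whose SEARCH does not lower the incumbent value by at least $\beta$.*

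*(a) On every run, $k^*<K$, and at most $1+KN$ evaluations are made up to the end of that SEARCH.*

*(b) With probability at least $1-\gamma$, the incumbent $x_{k^*}$ is $(\delta,\varepsilon,\theta)$-stationary.*

*(c) There is an absolute constant $C$ such that (3.15) holds whenever $\Delta_0^m\le\Xi^{-C}\delta$, with $\Xi$ as in (1.1). For $\Delta_0^m=\Xi^{-C}\delta$, the number $1+KN$ satisfies the bound (1.1).*

*Proof.* (a) Each iteration before $k^*$ succeeds in its SEARCH and lowers $f$ by at least $\beta$. No POLL is performed and the size parameters do not change. Thus $k^*\le\Delta_f/\beta$, and each SEARCH up to $k^*$ costs at most $N$ evaluations.

(b) Condition (3.15) implies (3.3) and (3.10). It also gives $r\le r_0$, so $x_0\notin Z$. For each $k<K$, consider two events:

- $k\le k^*$, the point $x_k$ is neither stationary nor in $Z$, and its SEARCH generates no productive sample;
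- $k\le k^*$, and the SEARCH at $x_k$ generates a productive sample in $Z$.

The event $k\le k^*$ and the point $x_k$ are determined before iteration $k$. By Proposition 3.7 and Lemma 3.8, the union of all these events has probability at most
$$K(\zeta^4+4nN\zeta)\le5nNK\zeta\le\gamma.$$
Suppose that none occurs. For $k<k^*$, the point $x_{k+1}$ is a productive sample, so $x_{k^*}\notin Z$. The SEARCH at $x_{k^*}$ generates no productive sample. Hence $x_{k^*}$ is stationary.

(c) For $\Lambda\ge1$, we have $N=O(n^5\Lambda^7)$ and $K=O(n\Lambda^2(1+\Delta_f/(\delta\varepsilon)))$. The reciprocal of the minimum in (3.15) is therefore $O(\Xi^7\Lambda^9)$, whereas $1/\zeta=e^{\Lambda/4}$. Since $\Xi\ge2$, condition (3.15) holds once $\Lambda$ exceeds a sufficiently large absolute multiple of $\ln\Xi$. Both claims follow from $\Lambda=\frac12\ln(\delta/\Delta_0^m)$. ∎

Numerical values of $f$ serve only to identify $k^*$. With comparisons alone, the conclusion is that one of the first $K$ incumbents is stationary. The theorem requires no constraint qualification. One is needed to pass to a KKT condition, and its constant affects the cost only logarithmically.

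**Corollary 3.10.** *Let $f$ and $\Omega$ be as in Proposition 3.2, with $B_{r_0}(x_0)\subseteq\Omega$ and $\Delta_f<\infty$. Suppose that (3.1) holds, with the same $\omega$, at every $x\in\Omega$ with $f(x)\le f(x_0)$. Put $\theta=\min\{\frac12,\varepsilon\omega/(3L^2)\}$, $\Delta_0^p=\delta$ and $\Delta^m_0=\Xi^{-C}\delta$. Then $x_{k^*}$ is reached within the bound (1.1), and it satisfies (3.2) with probability at least $1-\gamma$.*

*Proof.* Combine Theorem 3.9 with Proposition 3.2. ∎

If the algorithm is never stopped, it retains the conclusion of [3, Theorem 3.13], and the density hypothesis is not needed. This is an elementary consequence of the growing frames.

**Proposition 3.11.** *On every run with bounded iterates, there is a convergent subsequence of unsuccessful iterates. Let $\hat x\in\Omega$ be the limit of any such subsequence. If $f$ is Lipschitz near $\hat x$ and $T^H_\Omega(\hat x)\neq\emptyset$, then $\hat x$ is Clarke stationary.*

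*Proof.* A bounded set contains finitely many points of each mesh, and each success strictly lowers $f$. So infinitely many iterations are unsuccessful. This gives the subsequence, and it shows that $j_k\to\infty$, $\Delta_k^p\to0$ and $\Delta^m_k/\Delta^p_k\to0$.

If $\hat x$ is not Clarke stationary, Proposition 3.1 gives a descent hypertangent $v$ at $\hat x$, with some aperture $\theta$. Choose $j$ with $\|b_j-v\|\le\theta/2$. For large $k$ in the subsequence, the frame contains
$$[x_k+\tfrac12\Delta^p_kb_j]=x_k+\tfrac12\Delta_k^pw\qquad\text{with }\|w-v\|\le\theta.$$
By Definition 1.1, this point improves on $x_k$, a contradiction. ∎

## 4. Limitations

The first example shows that the dependence on $\Delta_f/(\delta\varepsilon)$ in (1.1) is optimal up to logarithmic factors. It hides a random path, in the spirit of the lower bound of Aldous [2] for local search. A point returned by an algorithm is counted among its evaluations.

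**Example 4.1.** *Let $m\ge2$, $n\ge2+\log_2m$ and $\theta\le\frac1{10}$. For every randomized algorithm, there is a problem with $L=2\varepsilon$, $r_0=\delta$ and $\Delta_f=40m\varepsilon\delta$ on which, with probability at least $\frac12$, none of the first $m-1$ evaluated points is $(\delta,\varepsilon,\theta)$-stationary.*

*Proof.* By scaling, take $\delta=\varepsilon=1$. Write points as $(s,y)\in\mathbb R\times\mathbb R^{n-1}$. Let $\nu_1,\dots,\nu_m$ be independent and uniform in the unit ball of $\mathbb R^{n-1}$. Let $\Gamma$ be the continuous curve that vanishes for $s\le0$ and has derivative $\nu_i$ on $(20(i-1),20i)$. Put $q(s,y)=y-\Gamma(s)$ and
$$\Omega=\{(s,y):s\le20m,\ \|q(s,y)\|\le10\},\qquad f(s,y)=-2s,\qquad x_0=0.$$

We first show that no feasible point $x$ with $s<20(m-1)$ is stationary. The map $q$ is $\sqrt2$-Lipschitz. If $\|q(x)\|<8$, then $B_1(x)\subseteq\Omega$ and $e_1$ is a descent hypertangent. Otherwise put $\bar q=q(x)/\|q(x)\|$ and $v=(\frac35,-\frac45\bar q)$. Throughout $B_1(x)$ we have $\bar q^Tq\ge0.96\|q\|$. Along any $w$ with $\|w-v\|\le\theta$, the derivative of $\|q\|$ is thus at most $-0.8\cdot0.96+0.6+\sqrt2\,\theta<0$. The derivative of $f$ is at most $-1$. So $v$ is a descent hypertangent.

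Now modify the oracle so that its $i$th answer is "infeasible" whenever the query has $s\ge20i$. That answer involves only $\nu_1,\dots,\nu_i$. The $i$th query is therefore independent of $\nu_i,\dots,\nu_m$.

The $i$th answer is false only if the query is feasible and has $s\ge20i$. Given all the other random variables, this confines $\nu_i$ to a ball of radius $\frac12$, an event of probability at most $2^{1-n}$. With probability at least $1-m2^{1-n}\ge\frac12$, the first $m-1$ answers are all true. In that case every feasible query among them has $s<20(m-1)$. Averaging over the $\nu_i$ yields a fixed problem with the stated property. ∎

The next two examples use a standard bound on spherical caps [5, Lemma 2.2]: if $v$ is uniform on the unit sphere and $y\neq0$ is fixed, then $P[v^Ty\ge\|y\|/\sqrt2]\le e^{-n/4}$. In both, $x_0=0$, $\delta=1$ and $\varepsilon=\theta=\frac1{10}$.

**Example 4.2 (the interior start is needed).** Let
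$$\Omega=\{y:v^Ty\ge\|y\|/\sqrt2\},\qquad f(y)=\max\{-\|y\|,-1\}.$$
Every $w$ with $\|w-v\|\le\theta$ lies in the convex cone $\Omega$, and $\|y+tw\|\ge\|y\|+t(1/\sqrt2-\theta)$ for $y\in\Omega$. So the origin is not stationary. Until it finds another feasible point, an algorithm follows a sequence of queries that does not depend on $v$. Hence, for any algorithm and some $v$, the first $\lfloor\frac12e^{n/4}\rfloor$ evaluations contain no stationary point with probability at least $\frac12$.

**Example 4.3 (dense polling is not enough).** Let
$$\Omega=\mathbb R^n,\qquad f(y)=\max\{\|y\|/\sqrt2-v^Ty,\ -1\}.$$
The origin is not stationary, because $\|w\|/\sqrt2-v^Tw\le1.1/\sqrt2-0.9<-\varepsilon$ when $\|w-v\|\le\theta$. Every improved point lies in the cone of Example 4.2. Consider a method whose trial points do not depend on $f$ until its first success, such as LTMADS or OrthoMADS with an empty SEARCH. For some $v$, its incumbent is still the origin after $\lfloor\frac12e^{n/4}\rfloor$ evaluations with probability at least $\frac12$.

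## 5. Discussion

The theorem of Audet and Dennis asks only that the hypertangent cone be nonempty, however thin it may be. Theorem 3.9 shows that, from an interior start and with a fine initial mesh, this insensitivity survives in a finite bound up to logarithms. It does so with the mesh, simple decrease, the extreme barrier and comparisons only. Randomization is to be expected, since deterministic methods can need exponentially many queries for Goldstein stationarity even without constraints [10].

The result concerns oracle complexity, and we make no claim about practical performance. The constants in (2.1) were chosen to make the proofs easy to check, and they are far too conservative for computation. The initial mesh must be chosen in view of the target accuracy. The finite guarantee applies to $x_{k^*}$ and says nothing about later incumbents. We have no reason to believe that the factor $n^6$ is sharp, and the best dependence on the dimension remains open.

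## References

[1] M. A. Abramson, C. Audet, J. E. Dennis, Jr., and S. Le Digabel. OrthoMADS: A deterministic MADS instance with orthogonal directions. *SIAM Journal on Optimization*, 20(2):948–966, 2009.

[2] D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*, 11(2):403–413, 1983.

[3] C. Audet and J. E. Dennis, Jr. Mesh adaptive direct search algorithms for constrained optimization. *SIAM Journal on Optimization*, 17(1):188–217, 2006.

[4] C. Audet, T. Denorme, Y. Diouane, S. Le Digabel, and C. Tribes. Adaptive direct search for blackbox optimization. arXiv:2507.23054, 2025.

[5] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, pages 1–58. Cambridge University Press, 1997.

[6] P.-Y. Bouchet, C. Audet, and L. Bourdin. Convergence towards a local minimum by direct search methods with a covering step. arXiv:2401.07097, 2024.

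[7] G. Buzaglo and G. Kornowski. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787, 2026.

[8] E. M. Chayti, T. El Bakkali, and O. Saadi. Nonsmooth nonconvex optimization from noisy comparisons: Unbiased gap estimation and the price of preference feedback. arXiv:2602.05622, 2026.

[9] F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, New York, 1983.

[10] Y. Ding and Y.-X. Yuan. Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082, 2026.

[11] T. Glasmachers, T. Schaul, Y. Sun, D. Wierstra, and J. Schmidhuber. Exponential natural evolution strategies. In *Proceedings of GECCO*, 2010.

[12] A. A. Goldstein. Optimization of Lipschitz continuous functions. *Mathematical Programming*, 13:14–22, 1977.

[13] B. Grimmer and Z. Jia. Goldstein stationarity in Lipschitz constrained optimization. arXiv:2310.03690, 2023.

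[14] M. E. Khan and H. Rue. The Bayesian learning rule. *Journal of Machine Learning Research*, 24, 2023.

[15] G. Kornowski and O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *Journal of Machine Learning Research*, 25, 2024.

[16] J. C. H. Lee and P. Valiant. Optimizing star-convex functions. In *Proceedings of FOCS*, 2016.

[17] Y. T. Lee, A. Sidford, and S. S. Vempala. Efficient convex optimization with membership oracles. In *Proceedings of COLT*, 2018.

[18] A. Palmieri, F. Rinaldi, and S. Shashaani. Extrapolation-based direct search for nonsmooth stochastic zeroth-order optimization. arXiv:2607.29408, 2026.

[19] K. Scheinberg and Z. Xiong. Function-free optimization via comparison oracles. arXiv:2604.26867, 2026.

[20] L. N. Vicente and A. L. Custódio. Analysis of direct searches for discontinuous functions. *Mathematical Programming*, 133:299–325, 2012.

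[21] J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. In *Proceedings of ICML*, 2020.
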